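\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{Note on binary splitting in generalized group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Vorobyev's theorem that the defective edge of a $d$-uniform hypergraph $(V,E)$ can be found with $\log_2|E|+2\sqrt{d\log_2|E|}+O(d)$ adaptive group tests. The proof yields the stronger bound $\lceil\log_2|E|\rceil+d-1$, which is due to Triesch. It uses one splitting rule and one quantity that every test at least halves. It needs no ordering of the vertices, no degree classes and no Kraft inequality.
\end{abstract}

\section*{Introduction}

In group testing~\cite{dorfman}, some elements of a finite set $V$ are defective, and we look for them by testing subsets of $V$. A test is positive when the chosen subset contains a defective element, and negative when it does not. An algorithm is adaptive if it sees each outcome before choosing the next test. Its cost is the number of tests in the worst case.

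In the generalized problem we are also given a hypergraph $H=(V,E)$, and the set of defectives is known to be one of its edges, called the defective edge. Suppose that $H$ is $d$-uniform, that is, every edge has $d$ vertices. Gonen, Langberg and Sprintson~\cite{gonen} showed that $O(\log|E|+d\log^2d)$ adaptive tests suffice. The main theorem of Vorobyev's note~\cite[Theorem~1]{vorobyev} lowers this to
\begin{equation}\label{eq:bound}
\log_2|E|+2\sqrt{d\log_2|E|}+O(d).
\end{equation}
His algorithm sorts the vertices into dyadic degree classes, groups the classes into blocks, scans both levels, and redistributes the vertices whenever a defective is found. The square root comes from optimizing the block length.

The same problem had been studied earlier under the name of edge search. Following work of Alth\"ofer and Triesch~\cite{althofer}, Damaschke~\cite{damaschke} proved the bound $\lceil\log_2|E|\rceil+1$ for graphs. Triesch~\cite{triesch} then proved the bound $\lceil\log_2|E|\rceil+d-1$ for edges of size at most $d$. This implies~\eqref{eq:bound}, and it is the simplest earlier proof that we know. Triesch first builds a greedy vertex cover $v_1,v_2,\ldots$, so that the numbers $m_i$ of edges first covered by $v_i$ are non-increasing. From Kraft's inequality and this monotonicity he obtains a binary tree whose leaves, read from left to right, have depths $\lceil\log_2(|E|/m_i)\rceil$. He converts the tree into a search for the first defective $v_i$, and finishes by induction on $d$.

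We keep Triesch's induction on $d$ and dispense with the greedy cover and the tree. A defective vertex is found by the classical binary splitting~\cite{sobel}: test a part of a set known to contain a defective, and continue with that part or with the rest. The only question is which part to test. It is natural to aim at an even split of the remaining edges, as in~\cite{gonen,nikpey}. Such a split need not exist, because adding one vertex to a set can take it from meeting few edges to meeting almost all of them. Our observation is that this difficulty disappears if a set is measured by the largest number of edges that a \emph{proper} subset of it meets. That number can always be halved by testing a suitable inclusion-minimal set.

Thus the bound below is Triesch's, and our contribution is the splitting rule with its analysis, which we have not seen elsewhere. Since every algorithm needs at least $\log_2|E|$ tests, the bound is asymptotically optimal for $d=o(\log_2|E|)$. We do not treat the non-adaptive and 3-stage results of~\cite{vorobyev}.

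\section*{Adaptive algorithm}

We call an edge a \emph{candidate} if it agrees with all outcomes obtained so far. The defective edge is always a candidate. A set of vertices \emph{meets} an edge if they have a vertex in common.

\begin{theorem}
Let $H=(V,E)$ be a $d$-uniform hypergraph, $d\geq1$, with one defective edge $e$. Then $e$ can be found with at most
$$
\lceil\log_2|E|\rceil+d-1
$$
adaptive tests. In particular, the bound~\eqref{eq:bound} holds.
\end{theorem}

\begin{proof}
We use induction on $d$. The case $d=1$ is ordinary binary search, so let $d\geq2$.

We maintain a set $S$ that meets $e$, starting with $S=V$. At each moment, let
$$
w=\text{the largest number of candidates met by a proper subset of }S.
$$
While $|S|>1$ we have $w>0$, because a vertex of $S\cap e$ forms a proper subset of $S$. So we can apply the following rule.

\begin{quote}
\emph{Test an inclusion-minimal set $T\subsetneq S$ that meets more than $w/2$ candidates. Replace $S$ by $T$ if the test is positive, and by $S\setminus T$ if it is negative.}
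\end{quote}

The new $S$ is strictly smaller and still meets $e$. Moreover, the test at least halves $w$.
\begin{itemize}
\item Suppose the test is positive. By minimality, every proper subset of $T$ meets at most $w/2$ candidates.
\item Suppose the test is negative, and let $U\subsetneq S\setminus T$. Then $T\cup U\subsetneq S$ met at most $w$ candidates before the test. More than $w/2$ of these met $T$ and are now ruled out, so $U$ meets fewer than $w/2$ candidates.
\end{itemize}

After some number $j\geq1$ of tests we reach $S=\{v\}$, so $v\in e$. Just before the last test, $\{v\}$ was a proper subset of $S$, and $w$ was at most $|E|/2^{j-1}$. Hence at most $|E|/2^{j-1}$ candidates contain $v$. Deleting $v$ from these candidates gives a $(d-1)$-uniform hypergraph on $V\setminus\{v\}$ with defective edge $e\setminus\{v\}$. By the induction hypothesis, the total number of tests is at most
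\[
j+\left\lceil\log_2\frac{|E|}{2^{j-1}}\right\rceil+d-2=\lceil\log_2|E|\rceil+d-1.\qedhere
\]
\end{proof}

The bound~\eqref{eq:bound} also follows when the edges have at most $d$ vertices rather than exactly $d$. The only new possibility is that the defective edge is empty at some level of the induction. So we begin each level by testing its whole vertex set. We stop if the outcome is negative or the set has only one vertex, since the edge is then known, and otherwise we proceed as above. This adds at most $d$ tests.

\end{document}
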